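# From Ranks to Weights: Root-n Calibration of Propensities with Three or More Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation in contextual bandits when the logged propensities have passed through unknown increasing transformations, so that only their ranks can be trusted. The usual remedy, isotonic calibration, treats each action separately and has mean squared error of order $n^{-2/3}$. We show that with three or more actions the problem is parametric. Under a transversality condition on the logging policy, the ranks and the fact that probabilities sum to one determine the propensities up to finitely many parameters. The remaining error has exact order $1/n$, before any action is observed.

This leads to Rank Weighting (RW), which maximizes the likelihood over all probability matrices with the observed ranks. It is a convex program without tuning parameters, and under overlap its mean squared error is $O(1/n)$. The resulting value estimator is asymptotically at least as precise as weighting by the true propensities, and a model-assisted version is efficient with any consistent reward model. No smoothness of the transformations or the rewards is assumed. A linear-programming variant has error $O(\epsilon+n^{-1/2})$ when the ranks come from propensities perturbed by $\epsilon$.

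## 1 Introduction

Off-policy evaluation estimates the value of a target policy from data logged by another policy. Inverse probability weighting (IPW; Horvitz & Thompson, 1952) and the doubly robust estimator (DR; Dudík et al., 2011) both divide by the propensity of the logged action. Sometimes only a score that increases with the propensity is available. It may come from a one-vs-rest classifier trained on subsampled negatives, for example, or from a log that stores percentiles.

Two approaches can use such scores. The first is the nonparametric weighting (NW) estimator of Zhu (2026), which regresses target-weighted rewards on the propensity and sums the fitted function over all actions. Zhu (Section 3.4) observes that a one-to-one distortion of the propensity leaves the fitted conditional mean unchanged. The second is isotonic calibration (Zadrozny & Elkan, 2002; van der Laan et al., 2024), which learns the inverse distortion from the logged actions at the cube-root rate. Both treat the distortion as an infinite-dimensional unknown.

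In this paper, we ask how much information such a distortion actually destroys. The answer comes from the sum over actions that appears in NW. Applied to the inverse distortions, this sum equals one in every context, without noise. With two actions the equation leaves a whole function free. With three, the identity
$$g_1(u)+g_2(v)+g_3(1-u-v)=1$$
on a connected open set forces monotone $g_a$ to be affine. This classical fact uses a continuum of equations, whereas a log with $K$ actions supplies $n$ equations in $nK$ unknowns. Our main result, Proposition 3.2, is that these $n$ equations suffice, to a precision of exact order $1/n$. It also covers policies whose contexts have far fewer dimensions than there are actions.

That precision lets a fully nonparametric likelihood estimator behave like a parametric one. We obtain root-$n$ calibration (Proposition 3.3) and a version that tolerates errors in the ranks (Proposition 3.4). We then show that, in large samples, value estimation loses nothing against IPW or DR with the true propensities (Proposition 4.1).

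## 2 Off-policy Evaluation from Distorted Propensities

We observe independent, identically distributed triples $(x_i,a_i,r_i)$, $i=1,\dots,n$. The action $a_i\in\{1,\dots,K\}$ is drawn with probabilities $p_{ia}=p_a(x_i)$. The reward $r_i\in[0,1]$ has conditional mean $\mu_{a_i}(x_i)$. A target policy $\pi$, with $\pi_{ia}=\pi_a(x_i)$, has value
$$V^\pi=\mathbb E\sum_a\pi_{ia}\mu_a(x_i).$$

The matrix $\mathbf p=(p_{ia})$ is unknown. Instead we see, for every $i$ and $a$, a score
$$s_{ia}=h_a(p_{ia}),$$
where $h_1,\dots,h_K$ are unknown and strictly increasing. They may differ across actions and may be discontinuous.

**Assumption 1.**

1. The context has a density bounded above and away from zero on its support, a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior.
2. The policy $p$ is $C^2$ near $\Omega$. For all $x\in\Omega$ and $a\ne b$, the gradients $\nabla p_a(x)$ and $\nabla p_b(x)$ are linearly independent.
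3. Either $\partial\Omega$ is $C^1$, or $p$ is an affine bijection from $\Omega$ onto a simplex $\{u:u_a\ge\eta_a,\ \sum_a u_a=1\}$ with $\eta_a\geq0$.

**Assumption 2 (overlap).** There is $\eta>0$ such that $p_a(x)\ge\eta$ for all $a$ and $x\in\Omega$.

Condition 2 of Assumption 1 forces $K\ge3$, since $\nabla p_2=-\nabla p_1$ when $K=2$. Only the law of the propensity vector matters below, so $x$ may be any parametrization of it, and targets and rewards may depend on further covariates. Three examples follow.

- **Full-rank policies.** Condition 2 holds if $K\ge3$ and the Jacobian of $p$ has rank $K-1$ everywhere.
- **Softmax policies on a ball.** If $p_a(x)\propto\exp(w_a^\top x+c_a)$, then $\nabla p_a=p_a(w_a-\bar w)$, where $\bar w=\sum_b p_bw_b$ lies in the relative interior of the convex hull of the $w_b$. Condition 2 therefore holds if $K\ge3$ and each pair $w_a,w_b$ spans an edge of that hull. Points on the moment curve give examples for every $K\geq3$ with $d=4$.
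- **Normalized uniform variables.** These are the propensities in the experiments of Zhu (2026). Their density on the simplex is $K^{-1}(\max_a u_a)^{-K}$, so for $K\geq3$ Assumption 1 holds, although Assumption 2 does not.

Constants $c,C>0$ depend only on $p$ and the law of $x$. They do not depend on $n$, the $h_a$, the target or the rewards. We write $P$ and $P_n$ for averages under the law of $x$ and its empirical measure.

## 3 Ordinal Framework of Policy Evaluation

### 3.1 Propensities consistent with the ranks

Let $I_a=p_a(\Omega)$. For a tuple $f=(f_1,\dots,f_K)$ of functions $f_a:I_a\to\mathbb R$, define
$$Sf(x)=\sum_a f_a(p_a(x)),\qquad \|f\|=\sum_a P|f_a(p_a)|.$$
The map $S$ is the sum in the model-based representation of Zhu (2026, Proposition 3.1). Its null space is
$$\mathcal N=\{\phi:\|\phi\|<\infty,\ S\phi=0\text{ almost surely}\}.$$

**Proposition 3.1.** *Under Assumption 1, the following hold.*

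*(a) The space $\mathcal N$ has finite dimension $D$. Each element has a Lipschitz version, for which $S\phi=0$ on all of $\Omega$.*

*(b) There is $\Gamma<\infty$ such that $\min_{\phi\in\mathcal N}\|f-\phi\|\le\Gamma\,P|Sf|$ whenever $\|f\|<\infty$.*

*(c) If the Jacobian of $p$ has rank $K-1$ everywhere, then $\mathcal N$ consists of the tuples $\phi_a(t)=\theta t+c_a$ with $\theta+\sum_a c_a=0$. In particular, $D=K$.*

We always use the Lipschitz versions. Part (c) also limits the model $s=h(p)$ itself: for a full-rank policy, scores that sum to one can only be affine distortions.

Now consider the sample. The probability matrices consistent with the scores form the polytope
$$\mathcal C_n=\Big\{q\in[0,1]^{n\times K}:\ \sum_a q_{ia}=1\text{ for all }i,\quad q_{ia}\le q_{ja}\text{ whenever }s_{ia}\le s_{ja}\Big\}.$$
It depends only on the ranks within each column.

Let $\mathcal G$ be the set of tuples of nondecreasing functions with values in $[0,1]$, and let $\iota$ be the tuple of identity maps. Write $f(\mathbf p)$ for the matrix $(f_a(p_{ia}))$, and put $\|v\|_n=n^{-1}\sum_{i,a}|v_{ia}|$ for a matrix $v$. Every $q\in\mathcal C_n$ equals $g(\mathbf p)$ for some $g\in\mathcal G$ with $P_n|Sg-1|=0$.

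**Proposition 3.2.** *Suppose Assumption 1 holds.*

*(a) There are random variables $Z_n\ge0$, depending only on the contexts, with $\mathbb EZ_n\le C$ and the following property. For every $g\in\mathcal G$, some $\phi\in\mathcal N$ with $\|\phi\|\le2K$ satisfies*
$$\|g-\iota-\phi\|+\|g(\mathbf p)-\mathbf p-\phi(\mathbf p)\|_n\le C\,P_n|Sg-1|+\frac{Z_n}{n}.$$

*(b) For $n\ge4D$,*
$$\frac cn\le\mathbb E\max_{q\in\mathcal C_n}\ \min_{\phi\in\mathcal N}\|q-\mathbf p-\phi(\mathbf p)\|_n\le\frac Cn.$$

Under overlap, $\mathbf p+\phi(\mathbf p)\in\mathcal C_n$ for all small $\phi\in\mathcal N$, so the ranks cannot resolve these $D$ directions. Proposition 3.2 says that they resolve everything else. Although $\mathcal C_n$ has dimension $n(K-1)$, it lies within distance of order $1/n$ of a $D$-dimensional affine space.

### 3.2 Rank Weighting for Policy Evaluation

The logged actions are needed only to locate $\mathbf p$ along $\mathcal N$. The following procedure does so without knowing $\mathcal N$ or $D$.

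> **Algorithm 1: Policy evaluation by Rank Weighting**
>
> **Input:** The target $\pi$, the logged data, and the ranks of the scores.
>
> **Step 1:** Choose any $\hat q\in\arg\max_{q\in\mathcal C_n}\sum_i\log q_{ia_i}$.
>
> **Step 2:** Return $\hat V^\pi_{\rm rw}=n^{-1}\sum_i\pi_{ia_i}r_i/\hat q_{ia_i}$.

The weights are not clipped, and the data are not split. When $K=2$, Step 1 is ordinary binary isotonic regression, with its cube-root rate (Groeneboom & Wellner, 1992).

### 3.3 Error Analysis

Under overlap, let $\phi^1,\dots,\phi^D$ be a basis of $\mathcal N$ that is orthonormal for the inner product $P\sum_a\phi_a(p_a)\phi'_a(p_a)/p_a$ between tuples $\phi$ and $\phi'$. Define
$$\sigma_i=\Big(\frac{\phi^j_{a_i}(p_{ia_i})}{p_{ia_i}}\Big)_{j=1}^D,\qquad\bar\sigma=n^{-1}\sum_i\sigma_i.$$
These are the likelihood scores at $\beta=0$ of the parametric model $p_a+\sum_j\beta_j\phi_a^j(p_a)$. They are bounded, with $\mathbb E[\sigma_i\mid x_i]=0$ and $\mathbb E\sigma_i\sigma_i^\top=I$.

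**Proposition 3.3.** *Suppose Assumptions 1 and 2 hold.*

*(a) The calibrated propensities satisfy*
$$\mathbb E\,n^{-1}\sum_{i,a}(\hat q_{ia}-p_{ia})^2\le C/n.$$
*The same bound holds at a new context if each column is interpolated by a nondecreasing step function of the score.*

*(b) The weights satisfy*
$$\mathbb E\sum_{i=1}^n\Big|\frac{p_{ia_i}}{\hat q_{ia_i}}-1+\bar\sigma^\top\sigma_i\Big|\le C.$$

The rate in (a) is optimal. The policies $p$ and $(1-n^{-1/2})p+n^{-1/2}/K$ can produce identical scores, and the Kullback–Leibler divergence between their $n$-sample laws is bounded. Their squared distance has order $1/n$, so Le Cam's two-point bound applies.

Part (b) gives the first-order expansion of parametric maximum likelihood weights, with a remainder that stays bounded when summed over all observations. Let $\hat V^\pi_{\rm ipw}$ use the true propensities. Then (b) implies
$$\mathbb E\sup_\pi\big|\hat V^\pi_{\rm rw}-\hat V^\pi_{\rm ipw}\big|\le C/\sqrt n,$$
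where the supremum is over all policies. Any uniform deviation bound for IPW over a policy class therefore transfers to RW at this additive cost.

### 3.4 Robustness to Errors in the Ranks

If the ranks are inexact, $\mathbf p$ need not lie in $\mathcal C_n$, and Step 1 should be replaced. Suppose that
$$s_{ia}=h_a(p_{ia}+\delta_{ia}),\qquad|\delta_{ia}|\le\epsilon,\tag{1}$$
with $h_a$ strictly increasing on $\mathbb R$ and $\epsilon$ unknown. The errors may depend arbitrarily on the contexts. We require only that, given the contexts and errors, the actions remain independent with probabilities $p_{ia}$.

Put $Y_{ia}=\mathbf 1\{a_i=a\}$ and
$$\|v\|_*=\sum_a\sup_t\Big|n^{-1}\sum_i v_{ia}\mathbf 1\{s_{ia}\le t\}\Big|.$$
Let $\tilde q$ minimize
$$L(q)=n^{-1}\sum_i\Big|\sum_a q_{ia}-1\Big|+\|Y-q\|_*$$
over matrices in $[0,1]^{n\times K}$ that satisfy the order constraints of $\mathcal C_n$. This is a linear program.

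**Proposition 3.4.** *Under Assumption 1 and model (1),*
$$\mathbb E\|\tilde q-\mathbf p\|_n\le C(\epsilon+n^{-1/2}).$$

This needs no overlap. It improves on the cube-root rate whenever $\epsilon=o(n^{-1/3})$.

## 4 Model-assisted Rank Weighting

Let $m_a(x)\in[0,1]$ be a fixed reward model, possibly misspecified, and write $m_{ia}=m_a(x_i)$. The model-assisted estimator is
$$\hat V^\pi_{\rm mrw}=n^{-1}\sum_i\Big\{\sum_a\pi_{ia}m_{ia}+\frac{\pi_{ia_i}(r_i-m_{ia_i})}{\hat q_{ia_i}}\Big\}.$$
Taking $m=0$ recovers RW.

### 4.1 Error Analysis

Put
$$y_i=\frac{\pi_{ia_i}(r_i-m_{ia_i})}{p_{ia_i}},\qquad\psi_i=\sum_a\pi_{ia}m_{ia}+y_i-V^\pi,\qquad\gamma=\mathbb E[\sigma_i\psi_i].$$
The DR estimator with the true propensities has variance $\operatorname{Var}(\psi_1)/n$.

**Proposition 4.1.** *Suppose Assumptions 1 and 2 hold.*

*(a) With $C$ independent of $m$,*
$$\hat V^\pi_{\rm mrw}-V^\pi=n^{-1}\sum_i(\psi_i-\gamma^\top\sigma_i)+R_n,\qquad\mathbb E|R_n|\le C/n.$$

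*(b) Consequently,*
$$\sqrt n(\hat V^\pi_{\rm mrw}-V^\pi)\Rightarrow N\big(0,\operatorname{Var}(\psi_1)-|\gamma|^2\big).$$

*Proof.* The $y_i$ are bounded by $1/\eta$. By Proposition 3.3(b), $\hat V^\pi_{\rm mrw}-V^\pi$ equals
$$n^{-1}\sum_i\psi_i-\bar\sigma^\top n^{-1}\sum_i\sigma_iy_i$$
up to a term of expected size at most $C/n$. Since $\mathbb E[\sigma_i\mid x_i]=0$, we have $\mathbb E[\sigma_iy_i]=\gamma$. By Cauchy–Schwarz, replacing $n^{-1}\sum_i\sigma_iy_i$ by $\gamma$ costs at most $C/n$ in expectation. This proves (a). Part (b) follows from the central limit theorem and $\mathbb E\sigma_i\sigma_i^\top=I$. ∎

If $m=\mu$, then $\gamma=0$ and the variance is the semiparametric efficiency bound (Hahn, 1998). Because (a) is uniform in $m$, the same limit holds when $m$ is fitted on independent data and converges to $\mu$ in $L^2$ at any rate.

After projection onto $[0,1]$, the estimator has mean squared error $O(1/n)$, since $\min(R_n^2,1)\le|R_n|$. The bounds of Zhu (2026) for NW and its model-assisted version are slower than $1/n$ at every finite order of smoothness.

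### 4.2 An Illustrative Example

Take the toy example of Zhu (2026): a constant mean reward $\mu$, noise variance $\tau^2$, and target $\pi_a=\lambda p_a+(1-\lambda)/K$. With $W=\pi_{ia_i}/p_{ia_i}$ and $m=0$,
$$\psi_i=W(r_i-\mu)+\mu(W-1).$$
The tuple $\phi_a(t)=(1-\lambda)(1/K-t)$ belongs to $\mathcal N$, so $W-1$ is a linear combination of the coordinates of $\sigma_i$. The first term of $\psi_i$ is orthogonal to $\sigma_i$.

IPW with the true propensities thus has asymptotic variance $\tau^2\mathbb EW^2+\mu^2\operatorname{Var}W$. RW has asymptotic variance $\tau^2\mathbb EW^2$, which is the efficiency bound.

## 5 Related Work

The closest statistical work concerns isotonic propensities (Liu & Qin, 2022; van der Laan et al., 2024; Klaassen et al., 2025). Van der Laan et al. obtain squared error $O_p(n^{-2/3})$ relative to the best monotone transformation of the score. Their efficiency theorem asks for a reward model with error $o_p(n^{-1/6})$. They assume neither an exact monotone link nor our geometric conditions. With this extra structure, we obtain squared error $O(1/n)$ and need no rate for the reward model. That fitting a correct parametric propensity model reduces variance is well known (Robins et al., 1994). Here the data impose such a model without its being specified.

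In multi-class calibration, Zadrozny & Elkan (2002) fit each class separately and then normalize. Arad & Rosset (2025) put a division by the row sum inside the objective. Neither method requires the monotone maps themselves to sum to one, and that constraint is what drives our results. Berta et al. (2024) and Bao et al. (2026) study multivariate notions of monotonicity. We are not aware of an earlier analysis of the polytope $\mathcal C_n$.

The population-level ideas have a long history. The functional equation in Proposition 3.1(c) underlies the characterization of linear opinion pools (Aczél & Wagner, 1980; McConway, 1981). Smooth elements of $\mathcal N$ are, modulo constants, abelian relations of a web, whose finite dimensionality is classical (Pereira & Pirio, 2015). Compactness of conditional expectations is the standard route to $L^2$ closedness of additive spaces (Breiman & Friedman, 1985; Donnell et al., 1994). Proposition 3.1(b) is an $L^1$ version of that argument. Ordinal embedding (Kleindessner & von Luxburg, 2014; Ellenberg & Jain, 2019) also recovers numbers from comparisons, although it compares distances.

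Our proof of Proposition 3.2 combines offset symmetrization (Liang et al., 2015), contraction (Ledoux & Talagrand, 1991) and a queueing bound (Kingman, 1964). The lower bound uses the classical extreme-point argument for widths of cubes (Pinkus, 1985).

## 6 Conclusion

With two actions, an unknown increasing distortion of the propensities hides a function. With three or more transversal actions, it hides finitely many numbers, and the rest can be read from the ranks to order $1/n$. Maximum likelihood over the ranks therefore calibrates at the parametric rate, and its weights are asymptotically at least as good for evaluation as the true ones.

The results have limitations. The constants come from a compactness argument and may grow quickly with $K$. Assumption 1 excludes general domains with corners, such as cubes. Each score must depend on its own propensity, at least approximately, which excludes most distortions that are followed by renormalization. We have also not tested the estimators numerically. Explicit dependence on $K$ is the most useful next step for large action spaces.

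## References

- Aczél, J. and Wagner, C. (1980). A characterization of weighted arithmetic means. *SIAM J. Algebraic Discrete Methods*.
- Arad, A. and Rosset, S. (2025). Improving multi-class calibration through normalization-aware isotonic techniques. arXiv:2512.09054.
- Bao, H., Eshraghi, A. and Wang, Y. (2026). Brenier isotonic regression. arXiv:2603.10452.
- Berta, E., Bach, F. and Jordan, M. (2024). Classifier calibration with ROC-regularized isotonic regression. arXiv:2311.12436.
- Breiman, L. and Friedman, J. (1985). Estimating optimal transformations for multiple regression and correlation. *JASA*.
- Donnell, D., Buja, A. and Stuetzle, W. (1994). Analysis of additive dependencies and concurvities using smallest additive principal components. *Ann. Statist.*
- Dudík, M., Langford, J. and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.
- Ellenberg, J. and Jain, L. (2019). Convergence rates for ordinal embedding. arXiv:1904.12994.
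- Groeneboom, P. and Wellner, J. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.
- Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*.
- Horvitz, D. and Thompson, D. (1952). A generalization of sampling without replacement from a finite universe. *JASA*.
- Kingman, J. (1964). A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.*
- Klaassen, S., Rabenseifner, J., Kueck, J. and Bach, P. (2025). Calibration strategies for robust causal estimation. arXiv:2503.17290.
- Kleindessner, M. and von Luxburg, U. (2014). Uniqueness of ordinal embedding. *COLT*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
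- Liu, Y. and Qin, J. (2022). Tuning-parameter-free optimal propensity score matching approach for causal inference. arXiv:2205.13200.
- McConway, K. (1981). Marginalization and linear opinion pools. *JASA*.
- Pereira, J. V. and Pirio, L. (2015). *An Invitation to Web Geometry*. Springer.
- Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.
- Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- van der Laan, L., Lin, Z., Carone, M. and Luedtke, A. (2024). Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.
- Zadrozny, B. and Elkan, C. (2002). Transforming classifier scores into accurate multiclass probability estimates. *KDD*.
- Zhu, R. J. B. (2026). From weighting to modeling: a nonparametric estimator for off-policy evaluation. *TMLR*; arXiv:2603.09436.

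## Appendix

### The Proof of Proposition 3.1

Since $\nabla p_a\ne0$ on the compact set $\Omega$, the function $p_a$ is a coordinate in each of finitely many charts covering $\Omega$. Hence each $p_a(x)$ has a density bounded by a constant $M$.

**Step 1: regular values.** Call a nondegenerate compact interval $J\subset I_a$ *regular* if there are a closed cube $Q\subset\mathbb R^{d-1}$ and a $C^2$ diffeomorphism $\Phi$ from $J\times Q$ onto a subset of $\Omega$ such that the functions $G_b=p_b\circ\Phi$ satisfy
$$G_a(t,y)=t,\qquad\partial_{y_1}G_b(t,y)\ne0\quad(b\ne a).$$
Call a value $t\in I_a$ regular if some neighborhood of $t$ in $I_a$ is a regular interval.

Every interior point $t$ of $I_a$ is regular. Indeed, $p_a(\operatorname{int}\Omega)$ is an interval dense in $I_a$, so $t=p_a(x)$ for an interior point $x$. By linear independence, some vector $v$ is orthogonal to $\nabla p_a(x)$ and to no other $\nabla p_b(x)$. The inverse function theorem gives $\Phi$ with $\partial_{y_1}\Phi=v$ at $x$. In the simplex case, the same construction at a relative interior point of the facet $\{p_a=\eta_a\}$ shows that the left endpoint $\eta_a$ is also regular.

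At each $x\in\Omega$, at most one of the values $p_a(x)$ is irregular. If $\partial\Omega$ is $C^1$, two irregular values would make $x$ an extremum of two propensities. Both gradients would then be normal to $\partial\Omega$ at $x$, contradicting independence. In the simplex case, an irregular value occurs only at a vertex, where all other propensities are at their left endpoints.

Remove from $I_a$ small open neighborhoods of its irregular endpoints. By compactness, the resulting compact intervals $R_a$ of regular values can be chosen so that
$$p_a(x)\notin R_a\quad\Longrightarrow\quad p_b(x)\in R_b\text{ for all }b\ne a.\tag{2}$$

**Step 2: smoothing along level sets.** Fix a regular $J\subset I_a$ and a smooth probability density $\chi$ with compact support in the interior of $Q$. A change of variables gives, for every integrable $F$,
$$\int_J\int_Q|F(\Phi(t,y))|\,dy\,dt\le C\,P|F|.\tag{3}$$
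Averaging the definition of $Sf$ over a level set gives, for almost every $t\in J$,
$$f_a(t)=\int Sf(\Phi(t,y))\chi(y)\,dy-\sum_{b\ne a}T_bf_b(t),\tag{4}$$
where $T_bf_b(t)=\int f_b(G_b(t,y))\chi(y)\,dy$.

If $f_b$ is $C^1$, then
$$\partial_t[f_b(G_b)]=\frac{\partial_tG_b}{\partial_{y_1}G_b}\,\partial_{y_1}[f_b(G_b)].$$
Integration by parts yields
$$(T_bf_b)'(t)=-\int f_b(G_b(t,y))\,\partial_{y_1}\Big(\chi\,\frac{\partial_tG_b}{\partial_{y_1}G_b}\Big)dy.\tag{5}$$
The last factor is bounded. By (3) and the density of $C^1$ functions, (5) holds weakly whenever $\|f\|<\infty$, and
$$\|T_bf_b\|_{W^{1,1}(J)}\le C\|f\|.$$

**Step 3: compactness.** Let $f^l$ be a bounded sequence with $P|Sf^l|\to0$. In (4), the first term tends to zero in $L^1(J)$ by (3). The other terms are bounded in $W^{1,1}(J)$, which embeds compactly in $L^1(J)$.

Cover each $R_a$ by finitely many regular intervals. Along a subsequence, $f_a^l(p_a)\mathbf 1\{p_a\in R_a\}$ then converges in $L^1(P)$ for every $a$. On the event $\{p_a\notin R_a\}$, (2) gives
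$$f_a^l(p_a)=Sf^l-\sum_{b\ne a}f_b^l(p_b)\mathbf 1\{p_b\in R_b\},$$
which also converges. Thus $f^l$ has a subsequence that converges in $\|\cdot\|$, and its limit lies in $\mathcal N$.

In particular, the unit ball of $\mathcal N$ is compact, so $D<\infty$. If (b) failed, subtracting nearest elements of $\mathcal N$ and rescaling would give a sequence with
$$\|f^l\|=\operatorname{dist}(f^l,\mathcal N)=1,\qquad P|Sf^l|\to0.$$
This contradicts the preceding paragraph, so (b) holds.

**Step 4: Lipschitz continuity.** Let $\phi\in\mathcal N$. By (4), $\phi_a$ has a version that is continuous on the regular values, and hence bounded on $R_a$. By (2) and $S\phi=0$, each $\phi_a(p_a)$ is essentially bounded on $\Omega$. Now (5) shows that $\phi_a$ is Lipschitz on every compact interval of regular values. By continuity, $S\phi=0$ throughout $\operatorname{int}\Omega$.

Let $t^*=p_a(x^*)$ be an irregular endpoint. Choose $z\in\operatorname{int}\Omega$ with $\nabla p_a(x^*)^\top(z-x^*)\ne0$. On a short initial part of the segment $(x^*,z]$, the function $p_a$ is a bi-Lipschitz parameter, and
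$$\phi_a(p_a)=-\sum_{b\ne a}\phi_b(p_b),\qquad p_b\in R_b.$$
So $\phi_a$ is Lipschitz near $t^*$ as well. Extending by continuity proves (a).

**Step 5: the full-rank case.** The set $p(\operatorname{int}\Omega)$ is connected and open in the hyperplane $\sum_a u_a=1$, and $\sum_a\phi_a(u_a)=0$ on it. Differentiating in the direction that raises $u_a$ and lowers $u_b$ gives $\phi_a'(u_a)=\phi_b'(u_b)$ almost everywhere.

Since $K\ge3$, the coordinates $u_a$ and $u_b$ vary independently. All these derivatives are therefore locally equal to a single constant. By connectedness the constant is global, and (c) follows. ∎

### The Proof of Proposition 3.2

Let $\xi_1,\dots,\xi_n$ be independent uniform signs.

**Lemma A.1.** *Fix $\kappa>0$ and $\ell_1,\dots,\ell_{n-1}\ge0$ with $\sum_i\ell_i\le B$. Then*
$$\mathbb E\sup_z\sum_i(\xi_iz_i-\kappa|z_i|)\le2B/\kappa,$$
*where the supremum is over sequences with $|z_i|\le B$ and $z_i-z_{i+1}\le\ell_i$.*

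*Proof.* Put $H_0=0$ and $H_i=\max(0,H_{i-1}+\xi_i-\kappa)$. Then $H_i$ has the law of
$$\max_{0\le k\le i}\sum_{j\le k}(\xi_j-\kappa).$$
Since $\mathbb Ee^{2\kappa(\xi_j-\kappa)}\le1$, the maximal inequality for nonnegative supermartingales gives $\mathbb P(H_i\ge u)\le e^{-2\kappa u}$. Hence $\mathbb EH_i\le1/(2\kappa)$.

We have $\xi_i-\kappa\le H_i-H_{i-1}$ and $z_i^+-z_{i+1}^+\le\ell_i$. Summation by parts gives
$$\sum_i(\xi_i-\kappa)z_i^+\le H_nz_n^++\sum_{i<n}H_i(z_i^+-z_{i+1}^+)\le BH_n+\sum_{i<n}\ell_iH_i.$$
The right side does not depend on $z$ and has mean at most $B/\kappa$. The same argument applied to the reversed sequence $-z_n,\dots,-z_1$ bounds $\sum_i(-\xi_i-\kappa)z_i^-$. Adding the two bounds proves the lemma. ∎

**Part (a).** Let
$$\mathcal F=\{g-\iota-\phi:g\in\mathcal G,\ \phi\in\mathcal N,\ \|\phi\|\le2K\}.$$
By Proposition 3.1(a), there is a constant $B$ such that every $f\in\mathcal F$ satisfies
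$$|f_a|\le B,\qquad f_a(t)-f_a(t')\le B(t'-t)\quad(t<t').$$
Conditionally on the contexts, Lemma A.1 therefore applies to each column of $f(\mathbf p)$, once that column is sorted by $p_{ia}$.

Write $\omega_f=\sum_a|f_a(p_a)|$ and $\kappa=1/(8\Gamma)$, and define
$$U_1=\sup_{f\in\mathcal F}\big\{(P-P_n)|Sf|-\kappa(P+P_n)\omega_f\big\},$$
$$U_2=\sup_{f\in\mathcal F}\big\{(P_n-P)\omega_f-\tfrac12(P+P_n)\omega_f\big\}.$$
Both are nonnegative because $0\in\mathcal F$. Both are measurable, since approximation by rational step functions reduces them to countable suprema.

Replace $P$ by an independent empirical measure, using Jensen's inequality, and swap the two samples at random in each coordinate. The offset terms are unchanged by these swaps, so
$$\mathbb EU_1\le\frac2n\,\mathbb E\sup_f\sum_i\big\{\xi_i|Sf(x_i)|-\kappa\omega_f(x_i)\big\}.$$

The absolute values multiplying $\xi_i$ can be removed one at a time. Indeed, for any bounded real functions $A$ and $z$ of $f$,
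$$\sup_{f,f'}\{A(f)+A(f')+|z(f)|-|z(f')|\}\le\sup_{f,f'}\{A(f)+A(f')+z(f)-z(f')\},$$
by the triangle inequality and symmetry in $f,f'$. After this contraction, the sum separates over actions, and Lemma A.1 gives
$$\mathbb EU_1\le\frac{4KB}{\kappa n}.$$
The same argument, with contraction applied separately in each column, gives $\mathbb EU_2\le8KB/n$.

Given $g\in\mathcal G$, let $\phi\in\mathcal N$ be nearest to $g-\iota$ and put $f=g-\iota-\phi$. Then $\|f\|\le\|g-\iota\|\le K$, so $\|\phi\|\le2K$ and $f\in\mathcal F$. Also $Sf=Sg-1$. The definition of $U_2$ gives
$$\|f(\mathbf p)\|_n\le3\|f\|+2U_2.$$
Proposition 3.1(b) and the definition of $U_1$ then give
$$\|f\|\le\Gamma P|Sf|\le\Gamma\big\{P_n|Sg-1|+U_1+\kappa(4\|f\|+2U_2)\big\}.$$
Since $4\Gamma\kappa=1/2$, we can rearrange to obtain
$$\|f\|+\|f(\mathbf p)\|_n\le8\Gamma P_n|Sg-1|+8\Gamma U_1+4U_2.$$
This proves (a), with $Z_n=n(8\Gamma U_1+4U_2)$.

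**Part (b).** The upper bound follows from (a). For the lower bound, let $\tau=1/(32Mn)$. Call row $i$ *isolated* if, for both $a=1,2$, the entry $p_{ia}$ is more than $2\tau$ away from $0$, from $1$, and from every other entry of its column. A row fails to be isolated with probability at most $8nM\tau=1/4$. So the number $N$ of isolated rows has mean at least $3n/4$.

Choose an extreme point $z$ of the set of vectors in $[-1,1]^N$, indexed by the isolated rows, that satisfy
$$\sum_i z_i\phi_1(p_{i1})=0\quad\text{for all }\phi\in\mathcal N.$$
These are at most $D$ independent equations, so at least $N-D$ coordinates of $z$ equal $\pm1$.

In each isolated row, add $\tau z_i$ to $p_{i1}$ and subtract it from $p_{i2}$. The resulting matrix $q$ lies in $\mathcal C_n$. For every $\phi\in\mathcal N$,
$$n\|q-\mathbf p-\phi(\mathbf p)\|_n\ge\sum_i z_i\big(\tau z_i-\phi_1(p_{i1})\big)=\tau\sum_i z_i^2\ge\tau(N-D).$$
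For $n\ge4D$, taking expectations gives the lower bound $\tau/2=1/(64Mn)$. ∎

### The Proof of Proposition 3.3

A maximizer exists and has $\hat q_{ia_i}>0$, because $\mathcal C_n$ is compact and contains $\mathbf p$. Differentiating the likelihood along segments from $\hat q$ gives
$$\sum_i q_{ia_i}/\hat q_{ia_i}\le n\qquad\text{for all }q\in\mathcal C_n.\tag{6}$$

Let $\hat g\in\mathcal G$ be the step interpolation of $\hat q$, viewed as a function of the propensities. Proposition 3.2(a) gives
$$\hat g=\iota+\sum_j\beta_j\phi^j+f,\tag{7}$$
where $|\beta|\le C$, $|f_a|\le B$ and $\|f\|+\|f(\mathbf p)\|_n\le Z_n/n$.

Put $\rho_i=\hat q_{ia_i}/p_{ia_i}\in(0,1/\eta]$. Then
$$\rho_i-1=\beta^\top\sigma_i+\zeta_i,\qquad\sum_i(|\zeta_i|+\zeta_i^2)\le CZ_n.$$
Define
$$A=\sum_i(\rho_i-1),\qquad\Delta=\sum_i\frac{(\rho_i-1)^2}{\rho_i}=A+\sum_i\Big(\frac1{\rho_i}-1\Big).$$
Taking $q=\mathbf p$ in (6) shows that
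$$0\le\Delta\le A\le n|\beta||\bar\sigma|+CZ_n.\tag{8}$$

**Part (a).** Let $\hat\Sigma=n^{-1}\sum_i\sigma_i\sigma_i^\top$. In operator norm, $\mathbb E\|\hat\Sigma-I\|^2\le C/n$. On the event $\|\hat\Sigma-I\|\le1/2$,
$$\frac n2|\beta|^2\le\sum_i(\beta^\top\sigma_i)^2\le\frac{2\Delta}\eta+2\sum_i\zeta_i^2\le Cn|\beta||\bar\sigma|+CZ_n.$$
On this event, therefore, $|\beta|^2\le C(|\bar\sigma|^2+Z_n/n)$. The complement has probability at most $C/n$, and $|\beta|\le C$ there. Since $\mathbb E|\bar\sigma|^2=D/n$, we conclude that
$$\mathbb E|\beta|^2\le C/n.$$
Together with (7) and $f_a^2\le B|f_a|$, this proves both claims of (a).

**Part (b).** By (8) and Cauchy–Schwarz, $\mathbb E\Delta\le\mathbb EA\le C$. The identity $1/\rho=1-(\rho-1)+(\rho-1)^2/\rho$ now gives
$$1/\rho_i=1-\beta^\top\sigma_i+\zeta_i',\qquad\mathbb E\sum_i|\zeta_i'|\le C.\tag{9}$$

It remains to identify $\beta$. The $\phi^j$ are Lipschitz and $p_a\ge\eta$, so $\mathbf p\pm c\phi^j(\mathbf p)\in\mathcal C_n$ for a small constant $c$. Using these matrices in (6) gives
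$$c\Big|\sum_i\frac{\sigma_{ij}}{\rho_i}\Big|\le n-\sum_i\frac1{\rho_i}=A-\Delta\le A.$$
Substituting (9) yields $\mathbb E|\bar\sigma-\hat\Sigma\beta|\le C/n$. By Cauchy–Schwarz, $\mathbb E|(\hat\Sigma-I)\beta|\le C/n$ as well. Hence $\mathbb E|\beta-\bar\sigma|\le C/n$, and (9) proves (b). ∎

### The Proof of Proposition 3.4

Put $\alpha=\epsilon+n^{-1/2}$, and note that $\|v\|_*\le\|v\|_n$. Condition on the contexts and errors, and sort each column by its scores. Doob's $L^2$ inequality then gives $\mathbb E\|Y-\mathbf p\|_*\le K/\sqrt n$.

The matrix obtained by clipping $p_{ia}+\delta_{ia}$ to $[0,1]$ satisfies the order constraints. Its objective value is at most $2K\epsilon+\|Y-\mathbf p\|_*$. Consequently,
$$\mathbb E\,n^{-1}\sum_i\Big|\sum_a\tilde q_{ia}-1\Big|\le C\alpha,\qquad\mathbb E\|\tilde q-\mathbf p\|_*\le C\alpha.\tag{10}$$

Let $\Xi$ be the largest, over $a$, of the uniform distances between the empirical and true distribution functions of $p_a(x)$. The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\Xi>u)\le2Ke^{-2nu^2}$, gives $\mathbb E\Xi\le C/\sqrt n$.

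A half-line can separate $p_{ia}$ from $p_{ia}+\delta_{ia}$ only if $p_{ia}$ is within $\epsilon$ of its endpoint. In each column, uniformly over half-lines, this happens for a fraction of rows at most
$$\Lambda=2M\epsilon+2\Xi,\qquad\text{where }\mathbb E\Lambda\le C\alpha.$$

Write $\tilde q_{ia}=g_a(p_{ia}+\delta_{ia})$ with $g_a:\mathbb R\to[0,1]$ nondecreasing. Each $g_a=\int_0^1\mathbf 1\{g_a>u\}\,du$ is a mixture of indicators of half-lines, so $\|\tilde q-g(\mathbf p)\|_n\le K\Lambda$. By (10), $\mathbb E\,P_n|Sg-1|\le C\alpha$.

Proposition 3.2(a) now gives $\phi\in\mathcal N$ with $\|\phi\|\le2K$ and
$$\mathbb E\|\tilde q-\mathbf p-\phi(\mathbf p)\|_n\le C\alpha.\tag{11}$$
Combining (10) and (11) gives $\mathbb E\|\phi(\mathbf p)\|_*\le C\alpha$.

The quantity
$$\|\phi\|_0=\sum_a\sup_t\big|P[\phi_a(p_a)\mathbf 1\{p_a\le t\}]\big|$$
is a norm on $\mathcal N$. For $\|\phi\|\le2K$, the functions $\phi_a\mathbf 1_{(-\infty,t]}$ are uniformly bounded and have uniformly bounded variation. Replacing $P$ by $P_n$ therefore costs at most $C\Xi$, by integration by parts. Replacing $\{p_{ia}\le t\}$ by $\{s_{ia}\le h_a(t)\}$ costs at most $C\Lambda$. Hence $\mathbb E\|\phi\|_0\le C\alpha$.

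All norms on the finite-dimensional space $\mathcal N$ are equivalent, so $\|\phi(\mathbf p)\|_n\le C\|\phi\|_0$. Together with (11), this proves the proposition. ∎
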